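\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath,mathrsfs,fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pee}{\mathcal{P}}
\newcommand{\Gee}{\mathcal{G}}
\newcommand{\Dee}{\mathcal{D}}
\newcommand{\Gap}{\mathcal{E}}
\newcommand{\Jay}{\mathscr{J}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Convergence of mixed strategies in monotone games\\ without averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hynd associated a flow to each monotone game in a dual Banach space by means of an auxiliary Gaussian measure, and proved that its time averages converge to a Nash equilibrium. We show that for a generic Gaussian measure the flow itself converges, from every initial state, under a geometric condition on the strategy sets. For mixed strategies the condition is necessary and sufficient, and it holds when there are no isolated actions. Any game can be made to satisfy it by adding a variable on which the costs do not depend. For Lipschitz games without isolated actions, a suitable Gaussian measure makes the time integral of the Nash gap grow as slowly as any prescribed unbounded function, and this is best possible. We also treat mean field games.
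\end{abstract}

\section{Introduction}
Consider the game of matching pennies. Two players each choose heads or tails, and a mixed strategy for player $j$ is described by the difference $u_j\in[-1,1]$ of the two probabilities. The expected costs are $u_1u_2$ and $-u_1u_2$, and the only Nash equilibrium is $u=0$. If both players move down the gradients of their own costs, then near this equilibrium
$$
\dot u_1=-u_2,\qquad \dot u_2=u_1.
$$
The time average of $u$ tends to $0$, while $u$ itself runs around a circle. Changing the inner product in which each player computes her gradient only turns the circles into ellipses.

Now let each action come in a continuum of equivalent copies, so that the action set is $\{\text{heads},\text{tails}\}\times[0,1]$. Strategically nothing has changed. We will prove, however, that for a typical inner product on the space of measures, every trajectory of the gradient dynamics now converges to a Nash equilibrium. The same is true of all monotone games whose action spaces have no isolated points.

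\subsection{Previous work}
Continuous time approximation of equilibria in monotone games was studied by Fl\aa m \cite{Fl} in finite dimensions and by Awi, Hynd and Mawi \cite{AHM} in Hilbert spaces. Hynd \cite{Hy} treated strategy sets in the dual of a separable Banach space, which covers mixed strategies on compact metric spaces. He used a Gaussian measure to define an inner product, and deduced from the ergodic theorem of Baillon and Br\'ezis \cite{BB} that the Ces\`aro means of the resulting flow converge to a Nash equilibrium. He also gave a $2\times2$ example suggesting that nothing more should be expected. Recurrence in finite zero-sum games is indeed common to many dynamics \cite{MPP}.

There are two established ways to dispense with averaging. One is to assume more about the costs, such as strong monotonicity, cocoercivity or Bruck's demipositivity \cite{Bru}; see the survey \cite{PS}. These assumptions exclude matching pennies. The other is to change the equation. Examples are Tikhonov regularization \cite{CPS}, recently developed with rates in Wasserstein space \cite{BDL}, best response dynamics \cite{HS}, and the Brown--von Neumann--Nash dynamics and its relatives \cite{HOR,ALSA}. Here we keep the equation and the monotonicity hypothesis of \cite{Hy}, and use only the freedom to choose the Gaussian measure.

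The work closest in spirit to ours is that of Wang and Chizat \cite{WC}. They proved that a nonzero symmetric part in the Jacobian generically gives local convergence of gradient methods in finite dimensional min-max games, and observed that moving the atoms of a mixed strategy creates such a part. Our results are global, and need neither smooth costs nor finitely supported or isolated equilibria.

\subsection{A general setting}
We adopt the framework of \cite{Hy}. Let $X$ be a separable real Banach space, let $K_1,\dots,K_N\subset X^*$ be nonempty, convex and weak* compact, and put $K=K_1\times\dots\times K_N$. A {\it game} consists of weak* continuous functions $F_1,\dots,F_N:K\to\R$ with $F_j$ convex in its $j$th variable. Its {\it Nash gap}
$$
\Gap(\mu)=\sum_{j=1}^N\Big(F_j(\mu)-\min_{\nu_j\in K_j}F_j(\nu_j,\mu_{-j})\Big)
$$
is continuous and nonnegative, and its zeros are the Nash equilibria. At least one exists by the Fan--Glicksberg theorem \cite{Fan,Gl}. Let
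$$
\partial_{\mu_j}F_j(\mu)=\big\{x\in X: F_j(\nu_j,\mu_{-j})\ge F_j(\mu)+\langle\nu_j-\mu_j,x\rangle\text{ for all }\nu_j\in K_j\big\}.
$$
The game is {\it monotone} if $\sum_j\langle\mu_j-\nu_j,x_j-y_j\rangle\ge0$ for all $x_j\in\partial_{\mu_j}F_j(\mu)$ and $y_j\in\partial_{\mu_j}F_j(\nu)$. In the model case, $X=C(S)$ for a compact metric space $(S,d)$, and $K_j=\Pee(S_j)$ is the set of Borel probability measures on a nonempty closed set $S_j\subset S$.

Let $\eta$ be a centered, nondegenerate Gaussian measure on $X$. Denote by $H$ the closure of $X^*$ in $L^2(X,\eta)$, and define $\Jay:H\to X$ by $\Jay\sigma=\int_Xx\,\sigma(x)\,d\eta(x)$. Hynd's flow is
\be\label{flow}
\Jay\dot\xi_j(t)+\partial_{\mu_j}F_j(\xi(t))\ni0\quad(j=1,\dots,N),\qquad \xi(0)=\mu^0.
\ee
It has a unique Lipschitz solution $\xi:[0,\infty)\to H^N$ when $\mu^0$ belongs to\footnote{This is the domain of the operator used in \cite{Hy}. It contains the set displayed in the introduction of the arXiv version of that paper, where the preimages under $\Jay$ are intersected.}
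$$
\Dee=\{\mu\in K:\ \partial_{\mu_j}F_j(\mu)\cap\Jay(H)\ne\emptyset\text{ for each }j\}.
$$
Theorem 1.1 of \cite{Hy} asserts that $\frac1t\int_0^t\xi(s)\,ds$ converges weak* to a Nash equilibrium. We will see that the flow extends by continuity to all $\mu^0\in K$. We say that {\it the flow converges} if, for every $\mu^0\in K$, the path $\xi(t)$ itself converges weak* to a Nash equilibrium as $t\to\infty$.

\subsection{Approximation results}
Fix a sequence $(e_i)_{i\ge1}$ dense in the unit ball of $X$. The norm $|\mu|_w=\sum_i2^{-i}|\langle\mu,e_i\rangle|$ metrizes the weak* topology on bounded subsets of $X^*$. For a convex, weak* compact $Q\subset X^*$, set
$$
\osc_Q(x;\mu,r)=\sup\{|\langle\nu-\mu,x\rangle|:\ \nu\in Q,\ |\nu-\mu|_w<r\}.
$$
We call $Q$ {\it diffuse} if for each $\epsilon>0$ there is $c>0$ with the following property: for every $r>0$, some $x\in X$ with $\|x\|\le1$ satisfies
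\be\label{diffuse}
\osc_Q(x;\mu,r)\ge c\quad\text{whenever $\mu\pm a\in Q$ and $|a|_w\ge\epsilon$.}
\ee
For instance, $\Pee(S)$ is diffuse if $S$ has at most one isolated point.

A {\it modulus} is a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A game {\it has modulus} $\omega$ if, for some constant $C$,
$$
|F_j(\nu_j,\mu_{-j})-F_j(\mu)|\le C\omega(r)\quad\text{whenever }|\nu_j-\mu_j|_w<r.
$$
Every game has a modulus, by uniform continuity. A property is {\it generic} if it holds on a dense $G_\delta$ set. For Gaussian measures, this refers to the topology of weak convergence.

\begin{thm}\label{ThmOne}
Suppose that $K_1,\dots,K_N$ are diffuse, with at most one exception, and let $\omega$ be a modulus. For a generic Gaussian measure $\eta$, the following holds. For every monotone game with modulus $\omega$ and every $\mu^0\in K$, the solution $\xi(t)$ of \eqref{flow} converges weak* to a Nash equilibrium as $t\to\infty$.
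\end{thm}

Since countably many moduli can be handled at once, a generic $\eta$ serves all H\"older continuous monotone games simultaneously. Moreover, $K_j\times\Pee([0,1])$ is always diffuse. The theorem therefore applies to every monotone game considered in \cite{Hy}, once the players are given an extra variable that does not enter the costs (Corollary \ref{label}).

For mixed strategies the hypothesis on the $K_j$ is exact. It is also possible to fix $\eta$ and let the game be generic. By the {\it zero-sum game} $f\in C(S\times S)$ we mean the monotone game $F_1(\mu)=-F_2(\mu)=\iint f\,d\mu_1d\mu_2$ on $\Pee(S)^2$.

\begin{thm}\label{ThmTwo}
Let $X=C(S)$.

$(i)$ If $K_j=\Pee(S_j)$ for $j=1,\dots,N$, the following are equivalent.
\begin{enumerate}
\item[$(a)$] At most one of the spaces $S_j$ has more than one isolated point.
\item[$(b)$] For each monotone game, the flow converges for a generic $\eta$.
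\item[$(c)$] For each monotone game, the flow converges for some $\eta$.
\end{enumerate}

$(ii)$ Suppose $S$ has no isolated points, and let $\eta$ be arbitrary. The flow converges for a generic zero-sum game $f\in C(S\times S)$, but not for every one.
\end{thm}

Our third result is quantitative. A game on $\Pee(S)^N$ is {\it $L$-Lipschitz} if $|F_j(\nu_j,\mu_{-j})-F_j(\mu)|\le LW_1(\nu_j,\mu_j)$, where $W_1$ is the Wasserstein distance. The {\it initial speed} of $\mu^0\in\Dee$ is the least norm of a $\sigma\in H^N$ with $\Jay\sigma_j\in\partial_{\mu_j}F_j(\mu^0)$ for all $j$.

\begin{thm}\label{ThmThree}
Suppose $S$ has no isolated points, and let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There is a Gaussian measure on $C(S)$ such that, for all $N$, all $L$ and every $L$-Lipschitz monotone game on $\Pee(S)^N$, the flow converges and
\be\label{cumulative}
\int_0^t\Gap(\xi(s))\,ds\le100\,N\,\varphi\big((L+V)t\big)\qquad(t\ge0)
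\ee
for each $\mu^0\in\Dee$ with initial speed $V$. No Gaussian measure has this property for a bounded $\varphi$.
\end{thm}

Along a cycle, the integral in \eqref{cumulative} grows linearly in $t$. Here it can be made to grow more slowly than $\log\log t$, for example.

The idea of the proofs is as follows. If a trajectory fails to converge, then $K$ contains a disc which the flow rotates rigidly. Opposite points of the disc have opposite velocities $\pm a$, so both $\Jay a_j$ and $-\Jay a_j$ occur as subgradients of $F_j$. This forces $\Jay a_j$ to be as regular as $F_j$ at the center of the disc. For a generic $\eta$, no such regularity is possible.

Several ingredients have classical sources. The disc comes from the description of limit sets of contraction semigroups by Dafermos and Slemrod \cite{DS}. The category argument descends from Banach's proof that a generic continuous function is nowhere differentiable \cite{Ba}; see \cite{He} for linear spaces of nowhere H\"older functions. The proof of \eqref{cumulative} adapts Br\'ezis's convergence argument for operators whose zero set has an interior point \cite[Chapter III]{Br}, although here there is no interior.

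Section \ref{prelim} establishes the roughness of generic Gaussian measures. The three theorems are proved in section \ref{Nplayer}, and section \ref{symmetric} covers symmetric and mean field games. The appendices discuss isolated actions and give an explicit Gaussian measure for which $\Gap(\xi(t))$ decays like a power of $t$.

\section{Preliminaries}\label{prelim}
We write $\|\cdot\|_*$ for the norm of $X^*$, and $(\cdot,\cdot)$ and $\|\cdot\|_H$ for the inner product and norm of both $H$ and $H^N$. The symbols $\gamma_i,\gamma_i'$ denote independent standard normal random variables. Background on Gaussian measures can be found in \cite{Bo}.

\subsection{Gaussian measures}
Let $\Gee$ be the set of all centered Gaussian measures on $X$, degenerate or not. It is closed under weak convergence of probability measures, and hence completely metrizable. Each $\eta\in\Gee$ has a finite second moment, so for $a,b\in X^*$ we may define
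$$
\Jay_\eta a=\int_Xx\,a(x)\,d\eta(x),\qquad (b,a)_\eta=\int_Xb(x)a(x)\,d\eta(x)=\langle b,\Jay_\eta a\rangle.
$$
The measure is nondegenerate if $(a,a)_\eta>0$ for $a\ne0$. Outside this section, Gaussian measures are always centered and nondegenerate.

\begin{lem}\label{continuity}
$(i)$ If $\eta_k\to\eta$ in $\Gee$, and $a_k\to a$ and $b_k\to b$ weak*, then $(a_k,b_k)_{\eta_k}\to(a,b)_\eta$.

$(ii)$ The nondegenerate measures form a dense $G_\delta$ subset of $\Gee$.
\end{lem}
\begin{proof}
$(i)$ The $a_k$ are bounded in $X^*$, so they converge to $a$ uniformly on compact subsets of $X$. As $(\eta_k)$ is tight,
$$
e^{-\frac12(a_k,a_k)_{\eta_k}}=\int_Xe^{ia_k}d\eta_k\longrightarrow\int_Xe^{ia}d\eta=e^{-\frac12(a,a)_\eta}.
$$
The claim follows by polarization.

$(ii)$ The set of $\eta$ with $(a,a)_\eta=0$ for some $a$ satisfying $\|a\|_*\le1$ and $|a|_w\ge1/n$ is closed, by $(i)$ and weak* compactness. The union of these sets over $n$ is the set of degenerate measures. For density, convolve a given $\eta$ with the law of $\epsilon\sum_i2^{-i}\gamma_ie_i$ and let $\epsilon\to0$.
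\end{proof}

We note two consequences of $(i)$. Since $\|\Jay_\eta a\|^2\le(a,a)_\eta\int\|x\|^2d\eta$, the map $\Jay_\eta$ is weak*-to-norm continuous on bounded sets. Also, if $\eta$ is nondegenerate, then $K$ is a compact subset of $H^N$ on which the norm topology agrees with the weak* topology.

\subsection{Diffuse sets}
An {\it $r$-net} in a metric space is a finite set within distance $r$ of every point. In a compact metric space without isolated points every ball is infinite, so there are arbitrarily many pairwise disjoint $r$-nets.

\begin{lem}\label{examples}
$(i)$ If $S'\subset S$ is nonempty and closed and has at most one isolated point, then $\Pee(S')\subset C(S)^*$ is diffuse.

$(ii)$ For any convex, weak* compact $Q\subset X^*$, the set $Q\times\Pee([0,1])\subset(X\oplus C[0,1])^*$ is diffuse.
\end{lem}
\begin{proof}
$(i)$ We may assume $S'$ is not a single point. Let $S''$ be $S'$ with its isolated point, if any, removed. Then $S''$ is compact and has no isolated points. If $\mu\pm a\in\Pee(S')$, then $|a|\le\mu$ as measures and $a(S')=0$. Hence $|a|_w\ge\epsilon$ implies
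$$
\epsilon\le\|a\|_*\le2|a|(S'')\le2\mu(S'').
$$
Given $r$, choose $\rho>0$ so small that moving the mass of any probability measure by distances at most $\rho$ changes it by less than $r$ in $|\cdot|_w$. Take disjoint $\rho$-nets $\Lambda_\pm$ of $S''$, and $x\in C(S)$ with $\|x\|=1$ and $x=\pm1$ on $\Lambda_\pm$. Let $\nu_\pm$ be obtained from $\mu$ by moving each point of $S''$ to a nearest point of $\Lambda_\pm$. Then $|\nu_\pm-\mu|_w<r$ and $\langle\nu_+-\nu_-,x\rangle=2\mu(S'')$. So \eqref{diffuse} holds with $c=\epsilon/2$.

$(ii)$ Apply the same construction in the second factor and use the element $(0,x)$. Its oscillation is at least $1$ at every point.
\end{proof}

\subsection{Roughness of the mapping $\Jay$}
The next proposition is the main step toward Theorem \ref{ThmOne}. The point is that one measure $\eta$ works for all pairs $(\mu,a)$.

\begin{prop}\label{rough}
Let $Q$ be diffuse and let $\omega$ be a modulus. A generic $\eta\in\Gee$ satisfies
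\be\label{roughEq}
\sup_{r>0}\frac{\osc_Q(\Jay_\eta a;\mu,r)}{\omega(r)}=\infty\quad\text{whenever $\mu\pm a\in Q$ and $a\ne0$.}
\ee
\end{prop}
\begin{proof}
The set $Z_n=\{(\mu,a):\mu\pm a\in Q,\ |a|_w\ge1/n\}$ is weak* compact. Let $B_n$ consist of those $\eta\in\Gee$ for which some $(\mu,a)\in Z_n$ satisfies
$$
|(\nu-\mu,a)_\eta|\le n\omega(r)\quad\text{for all $\nu\in Q$ and $r>|\nu-\mu|_w$}.
$$
By Lemma \ref{continuity}, $B_n$ is closed. Every $\eta\notin\bigcup_nB_n$ satisfies \eqref{roughEq}, so it suffices to show that $B_n$ has empty interior.

Let $M\ge1$ bound $\|\cdot\|_*$ on $Q-Q$. Then $\osc_Q(\cdot;\mu,r)$ is a seminorm bounded by $M\|\cdot\|$. If $C\subset X$ is norm compact, the pairing is uniformly continuous on $(Q-Q)\times C$, and so
\be\label{flat}
\lim_{r\to0}\ \sup_{z\in C,\ \mu\in Q}\osc_Q(z;\mu,r)=0.
\ee
Let $c$ be the constant in \eqref{diffuse} that corresponds to $1/n$. Choose $m$ with $2^{-m}M\le1/(2n)$, and put
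$$
\theta=\min\Big\{\frac1{4nM},\frac{c}{32nM^2}\Big\}.
$$

Fix $\eta\in\Gee$ and $\epsilon>0$. We select $r_i>0$ and $x_i\in X$ for $i=1,\dots,m$ in turn. Once $x_1,\dots,x_{i-1}$ are known, the set
$$
C_i=\Big\{\Jay_\eta a+\epsilon\sum_{l\le m}t_le_l+\epsilon\sum_{l<i}t_l\theta^lx_l:\ \|a\|_*\le M,\ |t_l|\le2M\Big\}
$$
is norm compact. By \eqref{flat} there is $r_i$ such that
\be\label{scale}
\osc_Q(z;\mu,r_i)+n\omega(r_i)<\frac{\epsilon\theta^ic}{8n}\qquad(z\in C_i,\ \mu\in Q).
\ee
Since $Q$ is diffuse, there is $x_i$ with $\|x_i\|\le1$ and $\osc_Q(x_i;\mu,r_i)\ge c$ for all $(\mu,a)\in Z_n$.

Set $u_l=e_l+\theta^lx_l$, and let $\eta'$ be the convolution of $\eta$ with the law of $\sqrt\epsilon\sum_{l\le m}\gamma_lu_l$. As $\|u_l\|\le2$ and $m$ does not depend on $\epsilon$, we have $\eta'\to\eta$ as $\epsilon\to0$. We claim that $\eta'\notin B_n$.

Let $(\mu,a)\in Z_n$ and $t_l=\langle a,u_l\rangle$, so that $\|a\|_*\le M$ and $|t_l|\le2M$. By the choice of $m$, there is $i\le m$ with $|\langle a,e_i\rangle|\ge1/(2n)$. Hence $|t_i|\ge1/(4n)$. For some $z\in C_i$,
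$$
\Jay_{\eta'}a=\Jay_\eta a+\epsilon\sum_{l\le m}t_lu_l=z+\epsilon t_i\theta^ix_i+\epsilon\sum_{i<l\le m}t_l\theta^lx_l.
$$
The last term has oscillation at most $4M^2\epsilon\theta^{i+1}\le\epsilon\theta^ic/(8n)$. Using \eqref{scale}, we find
$$
\osc_Q(\Jay_{\eta'}a;\mu,r_i)\ge\frac{\epsilon\theta^ic}{4n}-\frac{\epsilon\theta^ic}{8n}-\osc_Q(z;\mu,r_i)>n\omega(r_i).
$$
This proves the claim.
\end{proof}

\section{$N$-player games}\label{Nplayer}
Fix a monotone game and a Gaussian measure, and set
$$
\Phi(\mu,\nu)=\sum_{j=1}^N\big(F_j(\nu_j,\mu_{-j})-F_j(\mu)\big).
$$
For $\mu\in K$, let $A\mu$ be the set of $\sigma\in H^N$ such that
\be\label{Adef}
\Phi(\mu,\nu)\ge(\nu-\mu,\sigma)\quad\text{for all }\nu\in K,
\ee
and let $A\mu=\emptyset$ for $\mu\notin K$. Since $(\nu_j-\mu_j,\sigma_j)=\langle\nu_j-\mu_j,\Jay\sigma_j\rangle$, condition \eqref{Adef} says that $\Jay\sigma_j\in\partial_{\mu_j}F_j(\mu)$ for each $j$. Thus $A$ has domain $\Dee$, its zeros are the Nash equilibria, and \eqref{flow} reads $\dot\xi+A\xi\ni0$.

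\subsection{Flow of mixed strategies}
The maximality in the next lemma is due to Hynd \cite{Hy}. We recall the argument because it also gives the density of $\Dee$.

\begin{lem}\label{maximal}
$A$ is maximally monotone and $\Dee$ is dense in $K$.
\end{lem}
\begin{proof}
$A$ is monotone because the game is. Let $z\in H^N$ and $\tau>0$. The correspondence that sends $\mu\in K$ to the minimizers of $\nu\mapsto\tau\Phi(\mu,\nu)+(\nu,\mu-z)$ on $K$ has nonempty convex values and a closed graph. By the Fan--Glicksberg theorem it has a fixed point $\mu$, and then $(z-\mu)/\tau\in A\mu$. So $I+A$ is onto, and $A$ is maximal by Minty's criterion \cite[Chapter II]{Br}. If $z\in K$, the choice $\nu=z$ in \eqref{Adef} gives $\|z-\mu\|_H^2\le\tau\max\Phi$. Now let $\tau\to0$.
\end{proof}

By \cite[Th\'eor\`eme 3.1]{Br}, each $\mu^0\in\Dee$ is the initial value of a unique Lipschitz solution, and $\|\dot\xi\|_H$ is bounded almost everywhere by the initial speed. The maps $T(t):\mu^0\mapsto\xi(t)$ are nonexpansive. They therefore extend to a continuous semigroup of nonexpansive maps of $K$, which defines the flow for all $\mu^0\in K$.

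If $\sigma\in A\nu$, monotonicity gives
$$
\tfrac12\|T(t)z-\nu\|_H^2-\tfrac12\|z-\nu\|_H^2\le\int_0^t(\sigma,\nu-T(s)z)\,ds
$$
for $z\in\Dee$, and by density for $z\in K$. Dividing by $t$, letting $t\to0$ and using maximality, we obtain:
\be\label{generator}
\text{if $t\mapsto T(t)z$ has right derivative $v$ at $t=0$, then $-v\in Az$.}
\ee
In particular, the common fixed points of the $T(t)$ are exactly the Nash equilibria. So the limit of a convergent trajectory is an equilibrium. Also, the distance from a trajectory to any equilibrium is nonincreasing, so a trajectory converges as soon as one of its limit points is an equilibrium.

The following lemma is a consequence of the theory in \cite{DS}. We give a direct proof.

\begin{lem}\label{disc}
Suppose some trajectory does not converge. Then there are $\lambda>0$, $\mu\in K$ and $a,b\in(X^*)^N$, not both zero, such that $\mu+\alpha a+\beta b\in K$ and
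\be\label{rotation}
\lambda(\beta a-\alpha b)\in A(\mu+\alpha a+\beta b)\quad\text{whenever }\alpha^2+\beta^2\le1.
\ee
\end{lem}
\begin{proof}
Let $\xi$ be such a trajectory. Choose $t_k\to\infty$ with $\xi(t_k)\to p$, and set $u(t)=T(t)p=\lim_k\xi(t_k+t)$. As $p$ is not an equilibrium, $u$ is not constant. For $r\ge0$, the quantity $\|\xi(\tau+r)-\xi(\tau)\|_H$ is nonincreasing in $\tau$. If $\ell(r)$ denotes its limit, then $\|u(t)-u(s)\|_H=\ell(|t-s|)$. Hence each $T(t)$ maps the closure $\Omega$ of $u([0,\infty))$ isometrically into itself.

An isometry of a compact metric space into itself is onto. So $T$ extends to a group of isometries of $\Omega$, and $u$ extends to $\R$. Since $\|u(t+r)-u(t+r')\|_H=\|u(r)-u(r')\|_H$ for all $t$, the translates of $u$ are relatively compact in the uniform norm. That is, $u$ is almost periodic.

An almost periodic function $g$ with values in a Banach space has a translation invariant mean $\mathcal M[g]=\lim_{t\to\infty}\frac1t\int_0^tg(s)\,ds$, and is determined by its Fourier--Bohr coefficients \cite{AP}. As $u$ is not constant, there is $\lambda>0$ for which
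$$
a=\mathcal M[u(s)\cos\lambda s]\quad\text{and}\quad b=\mathcal M[u(s)\sin\lambda s]
$$
are not both zero. Put $\mu=\mathcal M[u]$.

For a convex combination $z=\sum_iw_iz_i$ and any $y\in H^N$,
$$
\|y-z\|_H^2=\sum_iw_i\|y-z_i\|_H^2-\tfrac12\sum_{i,l}w_iw_l\|z_i-z_l\|_H^2.
$$
Suppose that the $z_i$ lie in $\Omega$. Applying this identity first to the points $T(t)z_i$ and then to the points $z_i$ gives
$$
\Big\|T(t)z-\sum_iw_iT(t)z_i\Big\|_H^2\le\sum_iw_i\|z-z_i\|_H^2-\tfrac12\sum_{i,l}w_iw_l\|z_i-z_l\|_H^2=0.
$$
So $T(t)$ commutes with convex combinations of points of $\Omega$, and by continuity with their limits.

If $\alpha^2+\beta^2\le1$, the weight $w(s)=1+\alpha\cos\lambda s+\beta\sin\lambda s$ is nonnegative and has mean $1$. Therefore $z=\mathcal M[wu]=\mu+\alpha a+\beta b$ lies in $K$. In particular $a,b\in K-K\subset(X^*)^N$. Moreover,
\begin{align*}
T(t)z&=\mathcal M[w(s)u(s+t)]=\mathcal M[w(s-t)u(s)]\\
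&=\mu+(\alpha\cos\lambda t-\beta\sin\lambda t)a+(\alpha\sin\lambda t+\beta\cos\lambda t)b.
\end{align*}
Now \eqref{rotation} follows from \eqref{generator}.
\end{proof}

\begin{lem}\label{twoplayers}
In Lemma \ref{disc}, $(a_j,b_j)\ne(0,0)$ for at least two indices $j$.
\end{lem}
\begin{proof}
Suppose there is just one such index $j$. Put $z(t)=\mu_j+a_j\cos\lambda t+b_j\sin\lambda t$ and $\psi=F_j(\cdot,\mu_{-j})$. By \eqref{rotation},
$$
\psi(z(s))-\psi(z(t))\ge(z(t)-z(s),\dot z(t))
$$
for all $s,t$. Sum this over the consecutive points $s<t$ of a partition of $[0,2\pi/\lambda]$, and let the mesh tend to $0$. We obtain $0\ge\int_0^{2\pi/\lambda}\|\dot z\|_H^2\,dt$, so $a_j=b_j=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmOne}]
By Lemma \ref{continuity} and Proposition \ref{rough}, a generic $\eta$ is nondegenerate and satisfies \eqref{roughEq} with $Q=K_j$ for each diffuse $K_j$. Fix such an $\eta$ and a monotone game with modulus $\omega$. Suppose some trajectory does not converge, and take $\lambda,\mu,a,b$ from Lemma \ref{disc}. By Lemma \ref{twoplayers}, $(a_j,b_j)\ne(0,0)$ for some $j$ with $K_j$ diffuse. Replacing $(a,b)$ by $(b,-a)$ preserves \eqref{rotation}, so we may assume $a_j\ne0$.

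Set $\mu^\pm=\mu\pm b/2$. According to \eqref{rotation},
\be\label{opposite}
\pm\tfrac\lambda2a\in A\mu^\pm.
\ee
Let $\nu\in K_j$ with $|\nu-\mu_j|_w<r$. The points
$$
\nu^\pm=\mu_j^\pm+\tfrac12(\nu-\mu_j)=\tfrac12(\mu_j\pm b_j)+\tfrac12\nu
$$
belong to $K_j$. Testing \eqref{opposite} with them gives
$$
\pm\tfrac\lambda4\langle\nu-\mu_j,\Jay a_j\rangle\le F_j(\nu^\pm,\mu^\pm_{-j})-F_j(\mu^\pm)\le C\omega(r).
$$
Thus $\osc_{K_j}(\Jay a_j;\mu_j,r)\le4C\omega(r)/\lambda$ for all $r>0$. Since $\mu_j\pm a_j\in K_j$ and $a_j\ne0$, this contradicts \eqref{roughEq}. So every trajectory converges, and its limit is a Nash equilibrium.
\end{proof}

\begin{cor}\label{label}
Let $F_1,\dots,F_N$ be any monotone game. Regard it as a game with strategy sets $K_j\times\Pee([0,1])$, whose costs ignore the second components. For a generic Gaussian measure on $X\oplus C[0,1]$ the flow converges, and the first components of each limit form a Nash equilibrium of the original game.
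\end{cor}
\begin{proof}
If $(x_j,h_j)$ is a subgradient of the $j$th extended cost at $(\mu,\rho)$, then $x_j\in\partial_{\mu_j}F_j(\mu)$ and $\langle\rho_j-\rho',h_j\rangle\ge0$ for all $\rho'\in\Pee([0,1])$. Hence the extended game is monotone. Apply Lemma \ref{examples} and Theorem \ref{ThmOne}.
\end{proof}

\subsection{Zero-sum games}
In a zero-sum game $f$, the function $\Phi(\mu,\nu)=F_1(\nu_1,\mu_2)-F_1(\mu_1,\nu_2)$ is antisymmetric. Adding the subgradient inequalities at $\mu$ and $\nu$ shows that any game with antisymmetric $\Phi$ is monotone. Write $f(s,\nu)=\int f(s,s')\,d\nu(s')$. Then $x\in\partial_{\mu_1}F_1(\mu)$ if and only if $f(\cdot,\mu_2)-x$ attains its minimum at every point of the support of $\mu_1$. The analogous statement holds for the second player.

\begin{ex}\label{cycle}
Let $\eta$ be any Gaussian measure on $C(S)$, and let $p\ne q$ be points of $S$. Set
$$
\bar\mu=\tfrac12(\delta_p+\delta_q),\quad v=\tfrac12(\delta_p-\delta_q),\quad\rho=\|v\|_H^2,\quad h=\Jay v-\langle\bar\mu,\Jay v\rangle,
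$$
and $f(s,s')=h(s)h(s')$. Let $\xi_1(t)=\bar\mu+v\cos\rho t$ and $\xi_2(t)=\bar\mu+v\sin\rho t$. The functions
$$
\Jay\dot\xi_1+f(\cdot,\xi_2)=\rho(h-\Jay v)\sin\rho t,\qquad\Jay\dot\xi_2-f(\xi_1,\cdot)=\rho(\Jay v-h)\cos\rho t
$$
are constant on $S$. So $\xi$ is a nonconstant periodic solution of \eqref{flow}. In particular, the generic set in Theorem \ref{ThmOne} has to depend on $\omega$.
\end{ex}

\begin{proof}[Proof of Theorem \ref{ThmTwo}]
$(i)$ Lemma \ref{examples} and Theorem \ref{ThmOne} show that $(a)$ implies $(b)$, and $(b)$ clearly implies $(c)$. That $(c)$ implies $(a)$ is Proposition \ref{isolated}.

$(ii)$ Example \ref{cycle} provides a game whose flow does not converge. For the generic statement, let $B_n$ be the set of $f$ for which there are $s_0\in S$, $\nu_\pm\in\Pee(S)$ and $v\in C(S)^*$ such that
$$
|\nu_+-\nu_-|_w\ge1/n,\qquad\|v\|_*\le n,\qquad\text{both functions }f(\cdot,\nu_\pm)\mp\Jay v\text{ are minimal at }s_0.
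$$
This set is closed, by compactness and the weak*-to-norm continuity of $\Jay$.

Suppose the flow of $f$ does not converge. By Lemmas \ref{disc} and \ref{twoplayers}, after replacing $(a,b)$ by $(b,-a)$ if necessary, \eqref{opposite} holds with $b_2\ne0$. Since $\mu_1^\pm\ge\mu_1/2$, any $s_0$ in the support of $\mu_1$ lies in the supports of both $\mu_1^\pm$. Taking $\nu_\pm=\mu_2^\pm$ and $v=\lambda a_1/2$, we see that $f\in B_n$ for large $n$. It remains to show that $B_n$ has empty interior.

Choose $m$ with $2^{1-m}<1/n$, and put $e(\nu)=(1,\langle\nu,e_1\rangle,\dots,\langle\nu,e_m\rangle)\in\R^{m+1}$. If $|\nu_+-\nu_-|_w\ge1/n$, the vectors $e(\nu_\pm)$ are distinct and have first entry $1$, so they are not parallel. By compactness there is $\theta>0$ such that, in the Euclidean norm,
\be\label{triangle}
|e(\nu_+)|+|e(\nu_-)|-|e(\nu_+)+e(\nu_-)|\ge\theta
\ee
for all such pairs. Choose unit vectors $z_1,\dots,z_l$ such that each $\nu\in\Pee(S)$ satisfies $z_i\cdot e(\nu)\le-|e(\nu)|+\theta/8$ for some $i$.

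Fix $f$ and $\epsilon>0$. The functions $f(\cdot,\nu)+\Jay v$ with $\nu\in\Pee(S)$ and $\|v\|_*\le n$ form a compact subset of $C(S)$. So there is $r>0$ such that each of them changes by at most $\epsilon\theta/8$ over distances at most $r$. Take pairwise disjoint $r$-nets $\Lambda_1,\dots,\Lambda_l$, and a continuous $w:S\to\R^{m+1}$ with $|w|\le1$ and $w=z_i$ on $\Lambda_i$. Define
$$
\tilde f(s,s')=f(s,s')+\epsilon\,w(s)\cdot e(\delta_{s'}).
$$
Then $\|\tilde f-f\|\le\epsilon\sqrt{m+1}$. Suppose $\tilde f\in B_n$, with data $s_0,\nu_\pm,v$. For each sign, compare $s_0$ with a nearest point of the appropriate net $\Lambda_i$. This gives
$$
w(s_0)\cdot e(\nu_\pm)\le-|e(\nu_\pm)|+\theta/4.
$$
Adding the two inequalities and using $|w(s_0)|\le1$ contradicts \eqref{triangle}. Hence $\tilde f\notin B_n$.
\end{proof}

\subsection{The accumulated Nash gap}
We now take $K=\Pee(S)^N$, where $S$ has no isolated points. The first lemma shows that profiles close to an equilibrium nearly satisfy Minty's inequality.

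\begin{lem}\label{minty}
Let $\mu^*$ be a Nash equilibrium of an $L$-Lipschitz monotone game. If $y_j\in\partial_{\mu_j}F_j(\mu)$ for each $j$, then
$$
\sum_{j=1}^N\langle\nu_j-\mu_j,y_j\rangle\le L\sum_{j=1}^NW_1(\nu_j,\mu_j^*)\qquad(\nu\in K).
$$
\end{lem}
\begin{proof}
The function $h_j(s)=\max_{s'}\{y_j(s')-Ld(s,s')\}$ is $L$-Lipschitz, and $h_j\ge y_j$. Given a finitely supported $\rho\in\Pee(S)$, move each of its atoms $s$ to a maximizing point $s'$, and call the result $\rho'$. Then
\begin{align*}
\langle\rho,h_j\rangle&\le\langle\rho',y_j\rangle-LW_1(\rho,\rho')\\
&\le\langle\mu_j,y_j\rangle+F_j(\rho',\mu_{-j})-F_j(\mu)-LW_1(\rho,\rho')\\
&\le\langle\mu_j,y_j\rangle+F_j(\rho,\mu_{-j})-F_j(\mu).
\end{align*}
By density, the resulting inequality holds for all $\rho\in\Pee(S)$. Taking $\rho=\mu_j$ shows that $\langle\mu_j,h_j\rangle=\langle\mu_j,y_j\rangle$, and consequently $h_j\in\partial_{\mu_j}F_j(\mu)$. As $0\in\partial_{\mu_j}F_j(\mu^*)$, monotonicity gives $\sum_j\langle\mu_j-\mu_j^*,h_j\rangle\ge0$. Therefore
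\[
\sum_j\langle\nu_j-\mu_j,y_j\rangle\le\sum_j\langle\nu_j-\mu_j,h_j\rangle\le\sum_j\langle\nu_j-\mu_j^*,h_j\rangle\le L\sum_jW_1(\nu_j,\mu_j^*).\qedhere
\]
\end{proof}

Let $\xi$ be a solution starting in $\Dee$, and set $y_j(t)=-\Jay\dot\xi_j(t)$. By the lemma, for almost every $t$ and all $\nu,\mu'\in K$,
\be\label{energy}
\sum_{j=1}^N\langle\nu_j-\mu_j',y_j(t)\rangle\le L\sum_{j=1}^NW_1(\nu_j,\mu_j^*)-\frac{d}{dt}\frac12\|\xi(t)-\mu'\|_H^2.
\ee
We will construct $\eta$ so that, for suitable $\nu$ and $\mu'$ very close to $\mu^*$, the left side controls $\sum_j\|y_j(t)\|$.

\begin{prop}\label{construction}
Given positive numbers $r_1,r_2,\dots$, there are a Gaussian measure $\eta$ on $C(S)$ and $r_k$-nets $\Lambda_k$ such that $\|v\|_H\le\|v\|_*$ for $v\in C(S)^*$ and
\be\label{quantRough}
\max_{d(s,q)\le r_k}\Jay\sigma(s)-\Jay\sigma(q)\ge2\cdot5^{-k-1}\|\Jay\sigma\|-2r_k\|\sigma\|_H
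\ee
for all $k\ge1$, $q\in\Lambda_k$ and $\sigma\in H$.
\end{prop}
\begin{proof}
The set $C_0=\{\sum_i2^{-i}t_ie_i:|t_i|\le1\}$ is compact in $C(S)$. We construct linear operators $U_k$ on $C(S)$ with $\|U_k\|\le1$ by induction, writing $R_{k-1}=I+\sum_{l<k}5^{-l}U_l$.

At step $k$, let $\Lambda_k$ be any $r_k$-net. By equicontinuity, there is a finite set $P_k\subset S$ with $\max_{P_k}|g|\ge\|g\|-r_k$ for all $g\in C_0$. There is also $\rho\in(0,r_k]$ such that each function in $R_{k-1}C_0$ changes by at most $r_k$ over distances at most $\rho$. For $q\in\Lambda_k$, $p\in P_k$ and $\kappa=\pm1$, choose pairwise distinct points $s_{q,p,\kappa}\notin\Lambda_k$ within distance $\rho$ of $q$. Choose continuous functions $\psi_{q,p,\kappa}:S\to[0,1]$ with disjoint supports, which vanish on $\Lambda_k$ and equal $1$ at the respective points $s_{q,p,\kappa}$. Define
$$
U_kg=\sum_{q,p,\kappa}\kappa\,g(p)\,\psi_{q,p,\kappa}.
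$$

Let $R=I+\sum_{k\ge1}5^{-k}U_k$. Since $\|R-I\|\le1/4$, this operator is invertible. Given $g\in C_0$ and $k$, pick $p\in P_k$ and $\kappa$ with $\kappa g(p)\ge\|g\|-r_k$. Separate the terms of $R$ with index less than, equal to and greater than $k$. For $q\in\Lambda_k$, this yields
\begin{align}
Rg(s_{q,p,\kappa})-Rg(q)&\ge-r_k+5^{-k}(\|g\|-r_k)-\tfrac12\,5^{-k}\|g\|\notag\\
&\ge2\cdot5^{-k-1}\|Rg\|-2r_k,\label{Rbound}
\end{align}
where we used $\|g\|\ge\frac45\|Rg\|$.

Let $\eta$ be the law of $Y=\sum_i2^{-i}\gamma_iRe_i$. It is nondegenerate because the $Re_i$ span a dense subspace. Also
$$
\|v\|_H^2=\sum_i4^{-i}\langle v,Re_i\rangle^2\le\tfrac{25}{48}\|v\|_*^2.
$$
For $\sigma\in H$ with $\|\sigma\|_H=1$, we have $\Jay\sigma=\sum_i2^{-i}\mathbb E[\gamma_i\sigma(Y)]Re_i\in RC_0$. So \eqref{quantRough} follows from \eqref{Rbound} and homogeneity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmThree}]
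{\it The estimate.} Decreasing $\varphi$ if necessary, we may assume $\varphi(t)\le1+\sqrt t$. Choose $r_k\downarrow0$ with $\varphi(1/r_k)\ge5^k$, and take $\eta$ from Proposition \ref{construction}. Let $\mu^*$ be a Nash equilibrium and fix $k$. Choose $\mu_j'$ supported in $\Lambda_k$ with $W_1(\mu_j',\mu_j^*)\le r_k$.

For almost every $t$, obtain $\nu_j$ by moving each atom $q$ of $\mu_j'$ to a point that maximizes $y_j(t)$ within distance $r_k$ of $q$. Then $W_1(\nu_j,\mu_j^*)\le2r_k$. Combining \eqref{energy} with \eqref{quantRough} and $\|\dot\xi\|_H\le V$ gives
$$
2\cdot5^{-k-1}\sum_j\|y_j(t)\|\le2Nr_k(L+V)-\frac d{dt}\frac12\|\xi(t)-\mu'\|_H^2.
$$
The subgradient inequality implies $\Gap(\xi(t))\le2\sum_j\|y_j(t)\|$. Since $\mu'$ does not depend on time and $\|\mu^0-\mu'\|_H^2\le4N$, integration yields
$$
\int_0^t\Gap(\xi(s))\,ds\le2N5^{k+1}\big(1+r_k(L+V)t\big).
$$
Let $k\ge1$ be the least index with $r_k(L+V)t\le1$. The right side is then at most $100N5^{k-1}$. If $k>1$, we have $(L+V)t>1/r_{k-1}$, so $5^{k-1}\le\varphi((L+V)t)$. The last inequality is trivial for $k=1$. This proves \eqref{cumulative}.

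{\it Convergence.} Since $\varphi(t)\le1+\sqrt t$, \eqref{cumulative} shows that $\liminf_{t\to\infty}\Gap(\xi(t))=0$. So some limit point of $\xi$ is an equilibrium, and $\xi$ converges. As the maps $T(t)$ are nonexpansive, the initial states of convergent trajectories form a closed set. This set contains $\Dee$, so it equals $K$.

{\it Optimality.} Let $\eta$ be arbitrary, and take $f$ and $\xi$ from Example \ref{cycle}. The orbit of $\xi$ is compact and contains no equilibrium, so $\Gap(\xi(t))\ge c>0$ for all $t$. Choose Lipschitz functions $f_k$ converging uniformly to $f$. Using Lemma \ref{maximal}, choose Lipschitz solutions $\xi^k$ for the zero-sum games $f_k$ with $\xi^k(0)\to\xi(0)$. By \eqref{Adef} and the antisymmetry of $\Phi$,
$$
\frac d{dt}\frac12\|\xi^k-\xi\|_H^2\le\Phi_k(\xi^k,\xi)+\Phi(\xi,\xi^k)\le2\|f_k-f\|.
$$
Thus $\xi^k\to\xi$ locally uniformly in time. The Nash gaps $\Gap_k$ converge uniformly to $\Gap$, and so
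$$
\int_0^\infty\Gap_k(\xi^k(t))\,dt\to\infty.
$$
This rules out \eqref{cumulative} for bounded $\varphi$.
\end{proof}

\begin{rem}
Replacing $f_k$ by $\epsilon f_k$ turns the solution into $\xi^k(\epsilon t)$. This multiplies $L$ and $V$ by $\epsilon$ and leaves the last integral unchanged. So the total gap is unbounded even among data with $L+V\le1$.
\end{rem}

\section{Symmetric games}\label{symmetric}
Following \cite[Section 4]{Hy}, let $Q\subset X^*$ be nonempty, convex and weak* compact, and let $G:Q\times Q\to\R$ be weak* continuous and convex in its second variable. Put
$$
\partial_\nu G(\mu,\mu)=\{x\in X:G(\mu,\nu)\ge G(\mu,\mu)+\langle\nu-\mu,x\rangle\text{ for all }\nu\in Q\}.
$$
We call $G$ monotone if $\langle\mu-\nu,x-y\rangle\ge0$ for $x\in\partial_\nu G(\mu,\mu)$ and $y\in\partial_\nu G(\nu,\nu)$. An equilibrium is a zero of $\Gap(\mu)=G(\mu,\mu)-\min_\nu G(\mu,\nu)$, and the flow is
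\be\label{MFflow}
\Jay\dot\zeta(t)+\partial_\nu G(\zeta(t),\zeta(t))\ni0,\qquad\zeta(0)=\mu^0.
\ee
The choice $G(\mu,\nu)=F_1(\nu,\mu,\dots,\mu)$ corresponds to symmetric equilibria of symmetric games. Hynd proved that the Ces\`aro means of $\zeta$ converge. Below, moduli and Lipschitz constants refer to the second variable of $G$ and are uniform in the first.

\begin{thm}\label{ThmFour}
$(i)$ Let $Q$ be diffuse and let $\omega$ be a modulus. For a generic Gaussian measure, every monotone $G$ with modulus $\omega$ and every $\mu^0\in Q$, the solution $\zeta(t)$ of \eqref{MFflow} converges weak* to an equilibrium.

$(ii)$ Let $S$, $\varphi$ and $\eta$ be as in Theorem \ref{ThmThree}, and let $Q=\Pee(S)$. If $G$ is monotone and $L$-Lipschitz, then the flow converges, and each solution with initial speed $V<\infty$ satisfies
$$
\int_0^t\Gap(\zeta(s))\,ds\le100\,\varphi((L+V)t).
$$
\end{thm}
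\begin{proof}
Define $A$ on $H$ by \eqref{Adef}, with $K=Q$ and $\Phi(\mu,\nu)=G(\mu,\nu)-G(\mu,\mu)$. Lemmas \ref{maximal} and \ref{disc} use only that $A$ is monotone, and that $\Phi$ is continuous, convex in $\nu$ and zero on the diagonal. So they remain valid.

$(i)$ Let $\eta$ satisfy \eqref{roughEq}. If a trajectory does not converge, we obtain \eqref{opposite} with $a\ne0$ and $\mu\pm a\in Q$. For $\nu\in Q$ with $|\nu-\mu|_w<r$, it follows that
$$
\pm\tfrac\lambda4\langle\nu-\mu,\Jay a\rangle\le G\big(\mu^\pm,\mu^\pm+\tfrac12(\nu-\mu)\big)-G(\mu^\pm,\mu^\pm)\le C\omega(r).
$$
This contradicts \eqref{roughEq}.

$(ii)$ An equilibrium exists by the Fan--Glicksberg theorem. The proof of Lemma \ref{minty} applies with $G(\mu,\cdot)$ in place of $F_j(\cdot,\mu_{-j})$, and gives \eqref{energy} with $N=1$. The first two steps of the proof of Theorem \ref{ThmThree} then apply without change.
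\end{proof}

\begin{ex}
A static mean field game is given by a continuous $f:S\times\Pee(S)\to\R$, and $G(\mu,\nu)=\int f(s,\mu)\,d\nu(s)$. This $G$ is monotone under the Lasry--Lions condition $\int(f(s,\mu)-f(s,\nu))\,d(\mu-\nu)(s)\ge0$. If $S$ has no isolated points, then for a generic $\eta$ the population $\zeta(t)$ converges to a mean field equilibrium. Neither strict monotonicity nor uniqueness is needed. Part $(ii)$ applies when $f$ is $L$-Lipschitz in $s$, with no regularity in $\mu$ beyond continuity.
\end{ex}

\appendix

\section{Finite action sets}
When two players each have a pair of isolated actions, matching pennies can be embedded in the game in such a way that no Gaussian measure removes the cycles.

\begin{prop}\label{isolated}
Let $K_j=\Pee(S_j)$, and suppose $S_1$ and $S_2$ each have at least two isolated points. There is a monotone game for which \eqref{flow} has a nonconstant periodic solution for every $\eta$.
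\end{prop}
\begin{proof}
For $j=1,2$, let $p_j\ne q_j$ be isolated in $S_j$. The functions $\chi_j=1_{\{p_j\}}-1_{\{q_j\}}$ and $\pi_j=1_{S_j\setminus\{p_j,q_j\}}$ are continuous on $S_j$. Set
$$
F_1(\mu)=-F_2(\mu)=\langle\mu_1,\chi_1\rangle\langle\mu_2,\chi_2\rangle+\langle\mu_1,\pi_1\rangle-\langle\mu_2,\pi_2\rangle,
$$
and $F_j=0$ for $j\ge3$. Then $\Phi$ is antisymmetric, so the game is monotone.

Given $\eta$, let $v_j=\frac12(\delta_{p_j}-\delta_{q_j})$, $\rho_j=\|v_j\|_H^2$ and $h_j=\chi_j-\Jay v_j/\rho_j$ on $S_j$. Since $\langle v_j,h_j\rangle=0$, we have $h_j(p_j)=h_j(q_j)$. Let $u$ be a nonzero solution of
$$
\rho_1\dot u_1=-u_2,\qquad\rho_2\dot u_2=u_1.
$$
It is periodic. Put $\xi_j=\frac12(\delta_{p_j}+\delta_{q_j})+u_jv_j$ for $j=1,2$, and let the other players keep any fixed strategies. Then \eqref{flow} holds provided that $|u_j|\le1$, that $\pi_1+u_2h_1$ is minimal at $p_1$ and $q_1$, and that $\pi_2-u_1h_2$ is minimal at $p_2$ and $q_2$. All of this is true when the amplitude of $u$ is small.
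\end{proof}

Finite games can nevertheless be handled by copying actions, as described in the introduction. Consider a monotone game with actions $1,\dots,m$. Let $S=\{1,\dots,m\}\times[0,1]$, and let the costs depend on $\mu_j\in\Pee(S)$ only through its first marginal $x_j$.

Suppose $h\in\partial_{\mu_j}F_j(\mu)$, and set $z_i=\max_sh(i,s)$. Testing with measures carried by maximizing points shows that $\langle\mu_j,h\rangle=x_j\cdot z$ and that $z$ is a subgradient in the finite game. If $\nu_j$ has first marginal $y_j$, it follows that $\langle\mu_j-\nu_j,h\rangle\ge(x_j-y_j)\cdot z$. So the enlarged game is monotone. By Theorem \ref{ThmOne}, for a generic $\eta$ the first marginals of the flow converge to a Nash equilibrium of the finite game.

\section{An explicit example}
Let $S=\R/\mathbb Z$. Consider the random Fourier series
$$
B(s)=\gamma_0+\sum_{n\ge1}\frac{\gamma_n\cos2\pi ns+\gamma_n'\sin2\pi ns}{n},
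$$
which is a multiple of a Brownian bridge plus a random constant, and the Weierstrass type operator
$$
Rg(s)=g(s)+\sum_{k\ge1}b_k^{-1/2}g(b_ks),\qquad b_1=256,\quad b_{k+1}=b_k^2.
$$
As $\sum_kb_k^{-1/4}<1$, the operator $R$ is invertible on $C(S)$ and on the H\"older space $C^{1/4}(S)$. So the law $\eta$ of $RB$ is a nondegenerate Gaussian measure on $C(S)$. For this measure we obtain a bound on the Nash gap at each time. We have not tried to optimize the exponent.

\begin{prop}
Suppose a game on $\Pee(S)^N$ is monotone, and each $F_j$ is $L$-Lipschitz with respect to $W_1$ in each of its $N$ variables. Then the flow converges, and
$$
\Gap(\xi(t))\le Ct^{-1/80}\qquad(t>0)
$$
for all $\mu^0\in\Pee(S)^N$, where $C$ depends only on $N$ and $L$.
\end{prop}
\begin{proof}
Convergence follows from the bound, since every limit point is then an equilibrium. By density we may assume $\mu^0\in\Dee$, and since $\Gap\le NL$ we may assume $t\ge32$.

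{\bf Estimates for $\eta$.} Let $v=\rho-\rho'$ with $\rho,\rho'\in\Pee(S)$, and put $w=R^*v$. Then $\|w\|_*\le3$ and $w(S)=0$. The covariance function $\Gamma(s)=1+\sum_{n\ge1}n^{-2}\cos2\pi ns$ of $B$ is Lipschitz. With $g=\Gamma*w$,
$$
\Jay v=Rg,\qquad\|v\|_H^2=\sum_{n\ge1}n^{-2}|\hat w(n)|^2.
$$
The function $g$ has mean zero, and its supremum norm and Lipschitz constant are bounded by an absolute constant. Let $m=\max g$. As $m-g$ is nonnegative with integral $m$, we have $|\hat w(n)|/(2n^2)=|\hat g(n)|\le m$ for $n\ge1$. Hence
\be\label{B1}
\|v\|_H^2\le\sum_{n\ge1}\min\{6m,9n^{-2}\}\le C\sqrt m.
\ee
If $b=b_k$ and $d(s,s')\le1/b$, then
\be\label{B2}
\big|Rg(s)-Rg(s')-b^{-1/2}(g(bs)-g(bs'))\big|\le\frac Cb\Big(1+\sum_{l<k}b_l^{1/2}\Big)+C\sum_{l>k}b_l^{-1/2}\le Cb^{-3/4}.
\ee

Next, let $h$ be $1$-Lipschitz with $h(0)=0$. Then $u=R^{-1}h$ is bounded in $C^{1/4}(S)$ by an absolute constant. Its moving average $u_r$ over intervals of length $r\le1$ satisfies $\|u-u_r\|\le Cr^{1/4}$ and $\|u_r'\|\le Cr^{-3/4}$. Since $\hat w(0)=0$, the Cauchy--Schwarz inequality gives $|\langle w,u_r\rangle|\le C\|v\|_H\|u_r'\|$. Thus $\langle v,h\rangle=\langle w,u\rangle\le Cr^{1/4}+Cr^{-3/4}\|v\|_H$. Choosing $r=\min\{1,\|v\|_H\}$ when $v\neq0$, we find
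\be\label{B3}
W_1(\rho,\rho')\le C\|\rho-\rho'\|_H^{1/4}.
\ee

{\bf The flow slows down.} Let $b$ be the least $b_k$ with $b_k\ge t^{4/5}$. Then $b\le t^{8/5}$. Let $\mu^*$ be a Nash equilibrium, and let $\mu_j'$ be the convolution of $\mu_j^*$ with the uniform distribution on $[0,1/b)$. The function $\Psi(s)=\frac12\|\xi(s)-\mu'\|_H^2$ takes values in $[0,C]$.

Fix $\tau\in(0,1]$. Among the $\lfloor t/\tau\rfloor\ge t/2$ consecutive intervals of length $\tau$ starting at $0$, there is one, say $[t_0,t_0+\tau]$, with $\Psi(t_0)-\Psi(t_0+\tau)\le C/t$. Put $v=\xi(t_0)-\xi(t_0+\tau)$, and let $g_j$ and $m_j$ correspond to $v_j$ as above.

Let $\nu_j$ be the image of $\mu_j^*$ under the map that sends $s$ to the first point $s'\in[s,s+1/b)$ with $g_j(bs')=m_j$. Then $W_1(\nu_j,\mu_j^*)\le1/b$. The function $s'\mapsto g_j(bs')$ has mean zero on each such interval, so \eqref{B2} implies
$$
\langle\nu_j-\mu_j',\Jay v_j\rangle\ge b^{-1/2}m_j-Cb^{-3/4}.
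$$
Integrating \eqref{energy} over $[t_0,t_0+\tau]$ bounds the sum of the left sides by $NL/b+C/t$. Therefore
$$
\sum_jm_j\le C\big(b^{-1/4}+b^{1/2}/t\big)\le Ct^{-1/5}.
$$
Since $t_0\le t$ and the flow is nonexpansive, \eqref{B1} yields
\be\label{B4}
\|\xi(t+\tau)-\xi(t)\|_H\le\|v\|_H\le Ct^{-1/20}\qquad(0<\tau\le1).
\ee

{\bf Conclusion.} For $\nu\in K$, \eqref{Adef} gives $\Phi(\xi(s),\nu)\ge\frac d{ds}\frac12\|\xi(s)-\nu\|_H^2$. Hence, by \eqref{B4},
$$
\int_t^{t+1}\Phi(\xi(s),\nu)\,ds\ge-Ct^{-1/20}.
$$
By \eqref{B3}, \eqref{B4} and the Lipschitz hypothesis, $|\Phi(\xi(s),\nu)-\Phi(\xi(t),\nu)|\le Ct^{-1/80}$ for $s\in[t,t+1]$. Thus $\Gap(\xi(t))=-\min_\nu\Phi(\xi(t),\nu)\le Ct^{-1/80}$.
\end{proof}

\end{document}
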